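# Stalling and Tight Complexity of Stochastic Damped Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic damped L-BFGS (SdLBFGS) is a standard quasi-Newton update for nonconvex learning. Its combination with the SPIDER estimator, SpiderSQN, has been reported to find an $\epsilon$-stationary point of a sum of $n$ smooth functions with the optimal $O(n+n^{1/2}\epsilon^{-2})$ stochastic first-order oracle (SFO) calls. We show that this guarantee is false, and we determine the correct one.

Without sampling noise, SdLBFGS can converge to a non-stationary point. For every memory size, this happens from an open set of initial points near every nondegenerate saddle of every smooth function, once the function is multiplied by a small constant. Noise in the sampled curvature restores a finite bound, but not the optimal one. With such noise and batch size $b$, the SFO complexity of SpiderSQN is $\Theta(n+\sqrt{nb}\,\epsilon^{-2})$, up to a factor $\sqrt{\log n}$. For the prescribed batch size this is $\widetilde\Theta(n+n^{3/4}\epsilon^{-2})$, which is worse than SVRG. Capping one scalar recovers the optimal rate.

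## 1 Introduction

We study the nonconvex finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{P}$$

Stochastic quasi-Newton (SQN) methods for (P) multiply a gradient estimate by a matrix $H_k$ built from recent steps $s$ and gradient differences $y$. The SdLBFGS update of Wang, Ma, Goldfarb and Liu [12] keeps $H_k$ positive definite without a line search. Zhang, Huang, Deng and Huang [14] combine it with SPIDER [5] and state that the resulting method, SpiderSQN, has optimal SFO complexity.

These analyses need a uniform bound $H_k\succeq\sigma_{\min}I$. The appendix of [14], following [12], derives it from the claim that the scaling

$$\gamma=\max\{y^\top y/s^\top y,\ \delta\}\tag{1}$$

is at most $L+\delta$, where $L$ bounds the Hessians. This is true for convex components. For an indefinite Hessian, however, $s^\top y$ can be positive and arbitrarily small while $\|y\|/\|s\|$ stays of order one.

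One might expect large values of $\gamma$ to be brief accidents. We prove that they form a stable regime of the iteration, and that this regime determines its complexity. Our contributions, compared in Table 1, are the following.

1. Without noise and with $\delta$ large relative to the curvature, the method follows the gradient flow and stops where the gradient norm first ceases to decrease. The worst-case complexity of SdLBFGS and SpiderSQN is therefore infinite, for every $L$, $\delta$ and memory size.
2. When the sampled curvature has variance bounded below, we prove the upper bound $O(n+\sqrt{nb}\,\epsilon^{-2})$ for the unmodified method, with no spectral assumption on $H_k$.
3. We prove a lower bound for the method that matches this up to $\sqrt{\log n}$. Mini-batching up to $b=\sqrt n$ is free for SPIDER, but it costs SpiderSQN a factor $\sqrt b$.
4. We show that capping $\gamma$ gives the optimal complexity.

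**Table 1.** SFO complexity for (P). The SpiderSQN rows use $b=\sqrt n$.

| Algorithm | Complexity |
|---|---|
| SVRG [11] | $O(n+n^{2/3}\epsilon^{-2})$ |
| SPIDER [5, 13] | $O(n+n^{1/2}\epsilon^{-2})$ |
| SpiderSQN, as stated in [14] | $O(n+n^{1/2}\epsilon^{-2})$ |
| SpiderSQN, worst case (**Corollary 2**) | $\infty$ |
| SpiderSQN with curvature noise (**Theorems 3 and 4**) | $\widetilde\Theta(n+n^{3/4}\epsilon^{-2})$ |
| Capped SpiderSQN (**Theorem 5**) | $O(n+n^{1/2}\epsilon^{-2})$ |

## 2 Preliminaries

An SFO call returns $(f_i(x),\nabla f_i(x))$ for one index and one point. A point is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$.

**Assumption 1.** Each $f_i$ is $C^2$ with $\|\nabla^2f_i\|\le L$, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (curvature noise).** There is $\nu>0$ such that, for all $x$ and $s\ne0$, the quantity $s^\top(\nabla f_i(x+s)-\nabla f_i(x))/\|s\|^2$ has variance at least $\nu^2$ over a uniform index $i$.

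Assumption 1 contains all the conditions that [14] places on a finite sum. Assumption 2 is used only in Theorems 3 and 4. It favors the algorithm, because it keeps the denominator in (1) from concentrating at zero.

### 2.1 Variance-Reduced Methods for Nonconvex Optimization

SPIDER [5] attains $O(n+\sqrt nL\Delta\epsilon^{-2})$ for every batch size up to $\sqrt n$, and SpiderBoost [13] does so with a constant stepsize. Peng, Tang and Jia [9] proved that this is optimal under Assumption 1. Our Lemma 2 adapts the SpiderBoost argument by measuring progress in the metric $H_k$.

### 2.2 Quasi-Newton Methods for Nonconvex Optimization

Damping is due to Powell [10]. The ratio in (1) is the usual initial scaling of L-BFGS [6].

The closest negative results are the counterexamples of Dai [2, 3], Mascarenhas [8] and Diao [4]. They concern BFGS-type methods with line searches on specially constructed objectives. Theorem 1 concerns a different update, and it applies near any nondegenerate saddle.

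Clipping the scaling is a known safeguard. Lotfi et al. [7] use it in a variant of SdLBFGS. We claim no novelty for that device. Our results quantify what happens without it.

## 3 The SpiderSQN Method

### 3.1 The Algorithm

**Algorithm 1 (SpiderSQN [14]).** The parameters are a stepsize $\eta$, a memory $m\ge1$, scalars $\gamma_0\ge\delta>0$, a batch size $b$ and an epoch length $q\ge b$. Set $v_0=\nabla f(x_0)$, $H_0=\gamma_0^{-1}I$ and $x_1=x_0-\eta H_0v_0$. For $k\ge1$:

1. Draw a batch $\xi_k$ of $b$ independent uniform indices. Set $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=\nabla f_{\xi_k}(x_k)-\nabla f_{\xi_k}(x_{k-1})$, where $f_{\xi_k}$ is the batch average. Abbreviate these as $s,y$.
2. If $q$ divides $k$, set $v_k=\nabla f(x_k)$ (a *restart*). Otherwise set $v_k=v_{k-1}+y$.
3. Define $\gamma_k$ by (1), with $\gamma_k=\delta$ if $s^\top y\le0$.
4. Set $\hat y_{k-1}=\theta y+(1-\theta)\gamma_ks$. Here $\theta=\frac{0.75\gamma_k\|s\|^2}{\gamma_k\|s\|^2-s^\top y}$ if $s^\top y<0.25\gamma_k\|s\|^2$, and $\theta=1$ otherwise.
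5. Form $H_k$ from $\gamma_k^{-1}I$ by the inverse BFGS updates with the pairs $(s_{j-1},\hat y_{j-1})$, for $j\in W_k:=\{\max(1,k-m+1),\dots,k\}$ in increasing order. Skip pairs with $s=0$.
6. Set $x_{k+1}=x_k-\eta H_kv_k$.

After $K$ iterations, output a uniformly chosen $\hat x\in\{x_1,\dots,x_K\}$.

We follow the proofs in [14] on two points of notation. The vector $y$ is a batch difference at restarts too, and the damping uses the current $\gamma_k$ throughout.

If all components equal $f$, then $v_k=\nabla f(x_k)$ and $y_k=v_{k+1}-v_k$. We call this the *noise-free iteration*. On such instances it coincides with SdLBFGS and its SVRG version [12], and with online SpiderSQN. It also coincides with the momentum variants of [14] when their two stepsizes are equal, which is an admissible choice there.

### 3.2 A Normalized Form of the Update

Define

$$u_k=-\frac{s_{k-1}}{\|s_{k-1}\|},\qquad a_k=-\frac{y_{k-1}}{\|s_{k-1}\|},\qquad c_k=u_k^\top a_k,\qquad t_k=\frac1{\gamma_k}.$$

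Thus $c_k$ is the curvature measured along the last step, and $t_k=\min\{1/\delta,\,c_k/\|a_k\|^2\}$ when $c_k>0$. Substituting step 4 into the BFGS formula shows that the $j$-th update is

$$H\mapsto V_j^\top HV_j+\alpha_ju_ju_j^\top,\qquad V_j=I-(u_j+w_j)u_j^\top,\tag{2}$$

where $w_j\perp u_j$ and

$$(\alpha_j,w_j)=\begin{cases}\Big(4t_j,\ \dfrac{3t_j}{1-c_jt_j}(a_j-c_ju_j)\Big),&c_jt_j<1/4,\\[2mm] \big(1/c_j,\ (a_j-c_ju_j)/c_j\big),&\text{otherwise.}\end{cases}\tag{3}$$

We also use

$$g_k=\frac{v_k}{\|v_k\|},\qquad p_k=g_k^\top\nabla^2f(x_k)g_k,\qquad r_k=\nabla^2f(x_k)g_k-p_kg_k.$$

Here is the mechanism in outline. When $t_k$ is small, the older pairs drop out to first order, and

$$c_{k+1}\approx\tfrac14p_k+\tfrac34c_k-\tfrac32t_k\|r_k\|^2.$$

Once $\gamma_k>\delta$, we have $t_k\|r_k\|^2\approx c_k$. The recursion then contracts to $c_k\approx p_k/7$. The step becomes proportional to $p_k$, so the method slows to a halt as $p_k$ approaches zero. Lemma 4 makes this precise.

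## 4 Convergence Analysis

All proofs are in the Appendix.

### 4.1 Analysis without Curvature Noise

Let $P=\nabla f^\top\nabla^2f\,\nabla f$. Along the gradient flow $\dot X=-\nabla f(X)$ we have $\frac{d}{dT}\|\nabla f\|^2=-2P$. In this subsection the stepsize may vary: we allow any $\eta_k\in(0,\eta]$ with $\sum_k\eta_k=\infty$.

**Theorem 1.** Let $f$ be $C^3$, let $X$ be a gradient flow line, and let $T^*>0$. Suppose that $P(X(T))$ is positive on $[0,T^*)$ and negative just after $T^*$. Suppose also that $\nabla^2f(\bar x)\nabla f(\bar x)\ne0$ at $\bar x=X(T^*)$, and that

$$\eta(1+5\chi_0)<\frac1{200},\qquad \chi_0:=\frac{\|\nabla^3f(\bar x)\|\,\|\nabla f(\bar x)\|^3}{\|\nabla^2f(\bar x)\nabla f(\bar x)\|^2}.$$

Then for every $m$ and every ball $\mathcal B$ centered at $\bar x$, there are $\delta_0$ and a neighborhood $\mathcal N$ of $X(0)$ with the following property. For all $\delta\ge\delta_0$ and $x_0\in\mathcal N$, the noise-free iteration converges to a point of $\mathcal B$, and $\inf_k\|\nabla f(x_k)\|>0$.

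**Corollary 2.** Let $\eta<1/200$ and $m\ge1$. Let $f\in C^3$ have a critical point $x^*$ with an invertible, indefinite Hessian.

(i) For almost every $X(0)$ near $x^*$ with $P(X(0))>0$, the hypotheses of Theorem 1 hold.

(ii) For every $\delta>0$, there is a nonempty open set of pairs $(x_0,x_1)$ from which the noise-free iteration, run for $k\ge1$, converges to a non-stationary point of $f$.

(iii) For all $n,L,\Delta,\delta,\gamma_0$, there are an instance on $\mathbb R^2$ and an open set of initial points satisfying Assumption 1 on which Algorithm 1 has $\inf_k\|\nabla f(x_k)\|>0$.

**Remark 1.** The range $\eta<1/200$ includes the value $10^{-3}$ used in the experiments of [14]. When $\delta\le L$, it also includes the stepsize given by the constants in its appendix. Theorems that *assume* $H_k\succeq\sigma_{\min}I$ are not contradicted. What fails is the assertion that SdLBFGS satisfies this assumption, together with the guarantees deduced from that assertion.

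### 4.2 Analysis with Curvature Noise

From now on we use the standard family of SPIDER parameters,

$$b\le\sqrt n,\qquad q=\lceil n/b\rceil,\qquad \eta=\bar\eta\sqrt{b/q}.\tag{4}$$

The choice in [14] is $b=q=\sqrt n$. Put $\sigma=(4m+1)(1+4L/\delta)^{2m}/\delta$. In Theorems 3–5, the constant $C$ and the constants in $O(\cdot)$ depend only on $m,\delta,L,\nu,\bar\eta$.

**Theorem 3.** Let Assumptions 1 and 2 hold, with $\bar\eta\le1/(2L\sigma)$ and $b\ge C$. Take $K=\lceil C\sqrt b\,\Delta/(\eta\epsilon^2)\rceil$. Then $\hat x$ is $\epsilon$-stationary with probability at least $0.9$, and the number of SFO calls is $O(n+\sqrt{nb}\,\Delta\epsilon^{-2})$.

### 4.3 The Lower Bound

**Theorem 4.** There are an absolute constant $\eta_*>0$ and a constant $\nu_0(m,\delta,L)>0$ with the following property. Let $\bar\eta\le\eta_*$, $0<\nu\le\nu_0$, $n\ge2$, $C\log n\le b\le\sqrt n$ and $\Delta\ge C\epsilon^2$. Then there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $0.9$, Algorithm 1 makes at least

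$$\frac1C\sqrt{\frac{nb}{\log n}}\ \frac{\Delta}{\epsilon^2}$$

SFO calls before any iterate is $10\epsilon$-stationary.

**Remark 2.** The component Hessians in this instance differ by a constant that does not depend on $n$ or $\epsilon$. So the loss of optimality is not an artifact of identical components. Averaging reduces the noise in $c_k$ to order $b^{-1/2}$, and the instance holds $c_k$ just above that level.

### 4.4 Restoring the Optimal Rate

**Theorem 5.** In step 3 of Algorithm 1, replace $\gamma_k$ by $\min\{\gamma_k,\max(L,\delta)\}$. Let Assumption 1 hold and let $\bar\eta\le1/(2L\sigma)$. Then for every $b\le\sqrt n$, the method achieves $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ with $O(n+\sqrt n\,\Delta\epsilon^{-2})$ SFO calls.

The cap is never active when the components are convex.

## 5 Conclusion

SdLBFGS can stop at an inflection of the gradient flow, and sampling noise turns this stop into a delay. We determined the resulting complexity of SpiderSQN up to a factor $\sqrt{\log n}$.

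The results have three limitations. Permanent stalling is proved in exact arithmetic. With the standard first step, it is proved when $\delta$ dominates the local curvature; for smaller $\delta$ we show that the trap exists but do not describe its basin. Finally, as in earlier analyses, our constants can be exponential in $m$.

## Appendix A. Auxiliary Lemmas

### A.1 Global Estimates

**Lemma 1.** Under Assumption 1, with or without the cap, $0\prec H_k\preceq\sigma I$. For $k\ge1$,

$$H_k\succeq\frac{I}{C_0\bar\gamma_k},\qquad \bar\gamma_k=\max_{j\in W_k}\gamma_j,\qquad C_0=(2+16L^2/\delta^2)^m.$$

*Proof.* We have $\|a_j\|\le L$ and $c_j\le\gamma_j$. Hence (3) gives $t_j\le\alpha_j\le4t_j$ and $\|w_j\|\le4L/\delta$. Since $\|V_j\|\le1+\|w_j\|$, the upper bound follows from (2).

For the lower bound, write $x=V_jx+(u_j^\top x)(u_j+w_j)$. By Cauchy–Schwarz,

$$\|x\|^2\le(2+\|w_j\|^2)\big(\|V_jx\|^2+(u_j^\top x)^2\big).$$

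So if $H\succeq hI$ with $h\le\alpha_j$, the updated matrix is at least $hI/(2+\|w_j\|^2)$. Start from $h=1/\bar\gamma_k$ and apply this at most $m$ times. ∎

Write $e_k=v_k-\nabla f(x_k)$ and $G_k=v_k^\top H_kv_k$.

**Lemma 2.** Under Assumption 1 and (4), with $\bar\eta\le1/(2L\sigma)$,

$$\sum_{k\ge0}\mathbb EG_k\le\frac{8\Delta}\eta,\qquad \sum_{k\ge0}\mathbb E\|e_k\|^2\le\frac{8L^2\bar\eta^2\sigma\Delta}{\eta}.$$

*Proof.* The error $e_k$ vanishes at restarts. Between them, $e_k-e_{k-1}$ is conditionally centered, with second moment at most $L^2\|s_{k-1}\|^2/b$. Also $\|s_k\|^2\le\eta^2\sigma G_k$. Therefore

$$\sum_{k\le K}\mathbb E\|e_k\|^2\le\frac{qL^2}{b}\sum_{k\le K}\mathbb E\|s_k\|^2\le L^2\bar\eta^2\sigma\sum_{k\le K}\mathbb EG_k.\tag{5}$$

Smoothness and the inequality $e_k^\top H_kv_k\le\frac12G_k+\frac\sigma2\|e_k\|^2$ give

$$f(x_{k+1})\le f(x_k)-\tfrac\eta4G_k+\tfrac{\eta\sigma}2\|e_k\|^2.$$

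Summing and using (5) yields $\frac\eta8\sum_{k\le K}\mathbb EG_k\le\Delta$. Both claims follow. ∎

### A.2 Local Dynamics

In this subsection $\lambda=1/\delta$ and $M\ge1$. We consider a stretch of iterations with stepsizes $\eta_k\le\eta\le1/200$ on which $\|\nabla^2f\|\le M$, $0<\|v_k\|\le M$, and

$$v_{k+1}-v_k=y_k=\nabla f(x_{k+1})-\nabla f(x_k)+\zeta_{k+1}s_k,\qquad|\zeta_{k+1}|\le1.\tag{6}$$

The $\zeta_k$ are arbitrary scalars. Constants in $O(\cdot)$ depend only on $m$ and $M$, and $\lambda$ is sufficiently small in terms of $m$ and $M$. Since $\|a_j\|\le M+1$ and $t_j\le\lambda$, the first case of (3) always applies.

Let $\phi_k=\|(I-u_ku_k^\top)g_k\|$.

**Lemma 3 (alignment).** If $t_j=\lambda$ for all $j\in W_k$, then $\|H_k\|\le4\lambda+O(\lambda^2)$ and

$$\Big\|\frac{H_kg_k}{4\lambda}-g_k\Big\|\le\tfrac34\phi_k+O(\lambda),\qquad \phi_{k+1}\le\tfrac34\phi_k+C_1\lambda,\qquad u_{k+1}^\top g_{k+1}\ge0.6,$$

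where $C_1=C_1(m,M)$.

*Proof.* Replace every $w_j=O(\lambda)$ in (2) by zero. This changes $H_k$ by $O(\lambda^2)$. By induction, the resulting matrix $\widetilde H$ satisfies $\lambda I\preceq\widetilde H\preceq4\lambda I$ and $\widetilde Hu_k=4\lambda u_k$. Thus $I-\widetilde H/(4\lambda)$ has norm at most $3/4$ and annihilates $u_k$. This proves the first two claims.

The vector $u_{k+1}$ is the normalization of $H_kg_k$. Its angle with $g_k$ is therefore acute, with sine at most $\frac34\phi_k+O(\lambda)$. By (6), $g_{k+1}=g_k+O(\lambda)$. The remaining claims follow, since $\sqrt{1-9/16}>0.6$. ∎

Put $R=10\max\{C_1,M\}$. Call an index $j$ *regular* if

$$\|u_j-g_j\|\le Rt_j,\qquad \|s_{j-1}\|\le6\eta t_j\|v_j\|,\qquad t_{j-1}\le2t_j.$$

The last condition is omitted for $j=1$. By Lemma 3, in a run of indices with $t_j=\lambda$, all but the first $O(\log(1/\lambda))$ are regular.

Define

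$$\ell_k=\min\{\lambda\|r_k\|^2,\ c_k\},\qquad D_k=p_k-c_k-6\ell_k.$$

Call $k$ *locked* if all indices in $W_k$ are regular, $c_k>0$, and $|D_k|\le\ell_k/2$. At a locked index with $r_k\neq0$, the definitions give

$$p_k\ge6\ell_k>0,\qquad \ell_k\ge\min\{\lambda\|r_k\|^2,\ p_k/8\}.\tag{7}$$

Now suppose that the Hessian is $\rho$-Lipschitz near the iterates, with $\rho\le M$. Fix $\chi$ with $\eta(1+5\chi)\le1/200$. We will need the conditions

$$\|r_k\|\ge1/M,\qquad \rho\|v_k\|\le\chi\|r_k\|^2,\qquad |\zeta_k|,|\zeta_{k+1}|\le\ell_k/2000.\tag{8}$$

**Lemma 4 (persistence).** Suppose that all indices in $W_k$ are regular, $c_k>0$, and (8) holds. Then:

(a) $t_k\|r_k\|^2=(1+O(\lambda))\ell_k$ and $s_k=-4\eta_kt_k\|v_k\|(g_k+O(\lambda))$.

(b) $|p_{k+1}-p_k+8\eta_k\ell_k|\le(4\chi+O(\lambda))\eta_k\ell_k$.

(c) $|D_{k+1}|\le\frac34|D_k|+\frac1{20}\ell_k$.

(d) If $k$ is locked, then so is $k+1$.

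*Proof.* Drop the subscript $k$ from $t,u,g,r,\ell$. Regularity and (6) give $t_j=O(t)$, $u_j=g+O(t)$ and $w_j=O(t)$ for all $j\in W_k$.

*The scaling.* We have $a_k=(\bar A+\zeta_kI)u$, where $\bar A$ is the mean Hessian along the last step. Therefore

$$a_k-c_ku=r+O(t),\qquad w_k=3tr+O(t^2).$$

If $c_k\ge\lambda(M+1)^2$, then $t=\lambda$ and $\ell=\lambda\|r\|^2$. Otherwise $c_k=O(\lambda)$, so $\|a_k\|^2=(1+O(\lambda))\|r\|^2$. In both cases $t\|r\|^2=(1+O(\lambda))\ell$. In particular, $t$ and $\ell$ are comparable.

*The direction.* Let $\Pi=I-uu^\top$, so that $V_j=\Pi+O(t)$ for $j\in W_k$. The properties $\|H\|=O(t)$ and $H\Pi=t\Pi+O(t^2)$ hold for the initial matrix $tI$. Each update (2) preserves them. They therefore hold for the matrix $H'$ that precedes the last update.

The vector $V_kg=g-u-w_k+O(t^2)$ is orthogonal to $u$ and has norm $O(t)$. Hence

$$H_kg=V_k^\top H'V_kg+4t(u^\top g)u=t(3u+g-3tr)+O(t^3).$$

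Since $r\perp g$ and $g^\top(u-g)=O(t^2)$, normalizing gives

$$u_{k+1}=g+\tfrac34(u-g)-\tfrac34tr+O(t^2),\qquad \|s_k\|=4\eta_kt\|v_k\|(1+O(t^2)).\tag{9}$$

This completes (a). From (6) we also get

$$g_{k+1}=g-4\eta_ktr+O(\eta_kt^2).\tag{10}$$

*The curvatures.* Every unit vector $u'$ satisfies

$$u'^\top\nabla^2f(x_k)u'=p_k+2r^\top(u'-g)+O(\|u'-g\|^2).\tag{11}$$

Take $u'=g_{k+1}$. The Hessian changes by at most $\rho\|s_k\|\le(4\chi+O(\lambda))\eta_k\ell$, which proves (b).

Next take $u'=u$ and $u'=u_{k+1}$ in (11). The mean Hessians along the two corresponding steps differ from $\nabla^2f(x_k)$ by at most $\rho\|s_{k-1}\|/2$ and $\rho\|s_k\|/2$. Eliminating $r^\top(u-g)$ with (9) gives

$$c_{k+1}=\tfrac14p_k+\tfrac34c_k-\tfrac32\ell+E=c_k+\tfrac14D_k+E.\tag{12}$$

The error satisfies

$$|E|\le\tfrac38\rho\|s_{k-1}\|+\tfrac12\rho\|s_k\|+\tfrac34|\zeta_k|+|\zeta_{k+1}|+O(\lambda\ell)\le(4.25\,\eta\chi+0.001)\ell\le0.01\ell.$$

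*The contraction.* The function $c\mapsto c+6\min\{\lambda\|r\|^2,c\}$ has slopes in $[1,7]$. Also $\lambda\|r_{k+1}\|^2=\lambda\|r\|^2+O(\lambda\ell)$. So for some $\beta\in[1,7]$,

$$D_{k+1}=D_k+(p_{k+1}-p_k)-\beta\big(\tfrac14D_k+E\big)+O(\lambda\ell).$$

We have $|1-\beta/4|\le3/4$. The terms not involving $D_k$ total at most

$$\big((8+34\chi)\eta+0.007+O(\lambda)\big)\ell\le\ell/20.$$

This proves (c).

*Invariance.* Suppose $|D_k|\le\ell/2$. By (12), $|c_{k+1}-c_k|\le0.135\ell$. Hence $c_{k+1}>0$ and $\ell_{k+1}\ge0.86\ell$. Part (c) then gives $|D_{k+1}|\le0.425\ell\le\ell_{k+1}/2$.

The scaling argument applies at $k+1$ as well, and it gives $t_{k+1}\ge0.85t$. By (9) and (10),

$$\|u_{k+1}-g_{k+1}\|\le(\tfrac34R+M)t\le0.85Rt\le Rt_{k+1}.$$

Also $\|s_k\|\le6\eta t_{k+1}\|v_{k+1}\|$. Thus $k+1$ is regular, and it is locked. ∎

**Lemma 5 (entry).** There is $C_2(m,M)$ with the following property. If (8) and $c_k\ge\lambda(M+1)^2$ hold for at least $C_2\log(1/\lambda)$ consecutive indices, then the last of them is locked.

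*Proof.* On these indices $t_k=\lambda$ and $\ell_k=\lambda\|r_k\|^2$. After $O(\log(1/\lambda))$ steps, all indices in the window are regular. Then (11) gives $|D_k|=O(\ell_k)$. Since $\ell_{k+1}=(1+O(\lambda))\ell_k$, Lemma 4(c) brings $|D_k|/\ell_k$ below $1/2$ in $O(1)$ further steps. Lemma 4(d) keeps it there. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 2

### B.1 Proof of Theorem 1

Here $\zeta_k=0$. Choose $\chi>\chi_0$ with $\eta(1+5\chi)\le1/200$. Since $P(\bar x)=0$, we may shrink $\mathcal B$ and choose $M$ so that (8) holds whenever $x_k\in\mathcal B$ and $c_k>0$.

Choose $0<S_1<S_2<T^*<S_3$ such that $X([S_1,S_3])$ lies in the interior of $\mathcal B$ and $P(X(S_3))<0$. Enlarge $M$ to bound the first three derivatives of $f$ near $X([0,S_3])$. The gradient does not vanish on this curve.

Define flow times by $T_0=0$, $T_1=\eta_0/\gamma_0$ and $T_{k+1}=T_k+4\eta_kt_k$. We show by induction that, as long as $T_k\le S_3$,

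$$x_{k+1}=x_k-(T_{k+1}-T_k)\big(\nabla f(x_k)+O(\lambda)\big).\tag{13}$$

While (13) holds, the discrete Gronwall inequality bounds $\|x_k-X(T_k)\|$ by a constant times $\lambda+\|x_0-X(0)\|$. We can make this as small as we wish by choosing $\delta_0$ and $\mathcal N$.

First suppose $T_k\le S_2$. Then $p_k$ is bounded below by a positive constant. Since $u_1=g_0$, we have $u_1=g_1+O(\lambda)$. Whenever $u_k=g_k+O(\lambda)$, we get $c_k=p_k+O(\lambda)\ge\lambda(M+1)^2$, so $t_k=\lambda$. Lemma 3 then gives (13), and it propagates $u_k=g_k+O(\lambda)$ with a uniform constant.

Because $\sum\eta_k=\infty$, the times $T_k$ eventually pass $S_2$. At least $(S_2-S_1)/\lambda-1$ of them lie in $[S_1,S_2]$. By Lemma 5, the last such index is locked. Lemma 4(a) and (d) then give (13) and keep the indices locked as long as $T_k\le S_3$.

Suppose that $T_k\le S_3<T_{k+1}$ for some $k$. Then $x_k$ is close to $X(S_3)$, so $p_k<0$. This contradicts (7). Hence $T_k\le S_3$ for all $k$.

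By (13) the path has finite length, so it converges. Its limit lies in $\mathcal B$. All iterates stay close to $X([0,S_3])$, so their gradients are bounded away from zero. ∎

### B.2 Proof of Corollary 2

(i) Let $U$ be the component containing $x^*$ of a sufficiently small sublevel set of $\|\nabla f\|$. On $U\setminus\{x^*\}$ we have $\nabla^2f\,\nabla f\ne0$. The quantity $\chi_0$ is $O(\|\nabla f\|)$ there, so it is as small as required. Along the flow,

$$\frac{dP}{dT}=-2\|\nabla^2f\,\nabla f\|^2-\nabla^3f[\nabla f,\nabla f,\nabla f]<0.$$

While $P>0$, the gradient norm decreases and the flow stays in $U$. If $P>0$ forever, the flow converges to $x^*$. Then $X(0)$ lies on the stable manifold, which has measure zero. Otherwise $P$ has a first zero in $U\setminus\{x^*\}$ and changes sign there, as required.

(ii) Take such a zero $\bar x$, and a ball around it on which (8) holds with $\chi\le1$. Fix a small $\lambda\le1/\delta$. For now, run the method with $1/\lambda$ in place of $\delta$.

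Choose $x_1$ near $\bar x$ with $0<p_1\le\lambda^2$. Let $u_1$ be the normalization of $g_1-3p_1r_1/(7\|r_1\|^2)$, and set $x_0=x_1+\eta p_1^2\|v_1\|u_1$. By (11), $c_1=p_1/7+O(p_1^2)$. Also $\|u_1-g_1\|=(3+O(\lambda))t_1\|r_1\|$. So index 1 is locked, with strict inequalities, and the same holds for all nearby pairs.

By Lemma 4, the indices stay locked and $0<p_{k+1}\le p_k-3\eta_k\ell_k$ while the iterates remain in the ball. Thus $\sum\eta_k\ell_k\le p_1/3$, and the path has length $O(p_1)$. It therefore never leaves the ball, and it converges to a non-stationary point.

Finally, $t_k=O(p_1)<\lambda$ for all $k$. The floor in (1) is never active, so the run with the original $\delta$ is identical.

(iii) Take $F(x)=\frac12(x^{(1)})^2+\cos x^{(2)}$, which has a nondegenerate saddle at the origin. Set every $f_i=\vartheta F$. The iterates for $\vartheta F$ with parameters $(\delta,\gamma_0)$ equal those for $F$ with $(\delta/\vartheta,\gamma_0/\vartheta)$. For small $\vartheta>0$, Assumption 1 holds and Theorem 1 applies by (i). ∎

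## Appendix C. Proofs of Theorems 3 and 5

Under (4), $K$ iterations cost at most $n+3bK$ calls, and $b/\eta=O(\sqrt n)$.

**Proof of Theorem 3.** Let $\Gamma\ge\delta$. If $\gamma_j>\Gamma$, then $0<c_j<L^2/\Gamma$. Conditionally on the past, $c_j$ is the mean of $b$ independent, identically distributed variables in $[-L,L]$ with variance at least $\nu^2$.

The Berry–Esseen theorem bounds the Kolmogorov distance between a standardized mean of $b$ i.i.d. copies of $Z$ and the normal law by $\mathbb E|Z-\mathbb EZ|^3/(\operatorname{Var}(Z)^{3/2}\sqrt b)$. Here that bound is at most $2L/(\nu\sqrt b)$. Hence

$$\Pr(\bar\gamma_k>\Gamma)\le m\Big(\frac{L^2\sqrt b}{\Gamma\nu}+\frac{4L}{\nu\sqrt b}\Big).$$

This is at most $1/20$ for $\Gamma=\delta+40mL^2\sqrt b/\nu$ and $b\ge C$.

Let $k$ be uniform on $\{1,\dots,K\}$. Lemmas 1 and 2 give

$$\mathbb E\big[\|v_k\|^2\mathbf 1\{\bar\gamma_k\le\Gamma\}\big]\le\frac{8C_0\Gamma\Delta}{\eta K},\qquad \mathbb E\|e_k\|^2\le\frac{8L^2\bar\eta^2\sigma\Delta}{\eta K}.\tag{14}$$

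For the stated $K$, both bounds are at most $\epsilon^2/160$. Markov's inequality at level $\epsilon/2$ bounds the total failure probability by $1/20+1/40+1/40$. The cost is $O(n+\sqrt{nb}\,\Delta\epsilon^{-2})$. ∎

**Proof of Theorem 5.** Now $\bar\gamma_k\le\Gamma:=\max(L,\delta)$ always holds. By (14), $\mathbb E\|\nabla f(\hat x)\|^2=O(\Delta/(\eta K))$. Take $K=\lceil C\Delta/(\eta\epsilon^2)\rceil$. ∎

## Appendix D. Proof of Theorem 4

The instance is a chain of $J$ cells. In each cell the gradient rotates while its norm barely changes. Each cell uses fresh coordinates, so the SPIDER error inherited from earlier cells does not disturb it.

### D.1 The Instance

Let $0<\mu\le1$. Let $\varphi$ be the continuous, 8-periodic, piecewise linear function with these properties:

- $\varphi=1$ on $[-1,3]$, it is linear on $[3,4]$, and $\varphi=\mu$ on $[4,6]$;
- it is linear on $[6,6.5]$ and $[6.5,7]$, with $\varphi(6.5)$ chosen to make its mean zero.

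For $z\le8J$, define $h$ by $h(0)=0$ and $h'(z)=-20+\int_0^z\varphi$. Then $-28\le h'\le-12$. On $[8J,8J+40]$, let $h''$ fall linearly from 1 to 0. Beyond that interval $h$ is constant.

Let $\psi:\mathbb R^2\to\mathbb R$ be smooth and compactly supported, with $\psi(\omega)=\arctan\big(\omega^{(1)}/(1+\omega^{(2)})\big)$ for $\|\omega\|\le1/2$. This is a polar angle, a classical solution of Aronsson's equation [1]. On that disc, direct differentiation gives

$$\nabla\psi^\top\nabla^2\psi\,\nabla\psi=0,\qquad\|\nabla^2\psi\,\nabla\psi\|\ge(2/3)^3.\tag{15}$$

Let $B$ be smooth, supported in $[1,7]$, and equal to 1 on $[2,6]$. For $x=(z,\omega_0,\dots,\omega_{J-1})\in\mathbb R^{2J+1}$, set

$$F(x)=h(z)+\varepsilon_0\sum_{j=0}^{J-1}B(z-8j)\psi(\omega_j),\qquad F_i(x)=F(x)+\frac{\nu'\varsigma_i}2\|x\|^2.$$

The numbers $\varsigma_i$ equal $2$ and $-2$ equally often, with a single zero if $n$ is odd. At most one summand in $F$ is active at any point. Choose the absolute constant $\varepsilon_0>0$ so that the second term of $F$ has gradient and Hessian of norm at most $0.01$.

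Then $F(0)-\inf F\le C_3J$ with $C_3$ absolute, and $\|\nabla F\|>10$ wherever $z\le8J$. Fix an absolute $M\ge\max\{30,200/\varepsilon_0^2\}$ that bounds the Hessian of $F$ and its Lipschitz constant. Set $\chi=M^4$ and $\eta_*=1/(200(1+5\chi))$.

Choose $\lambda$ sufficiently small in terms of $m$ and $M$, with $\vartheta:=\lambda\delta\le L/(M+1)$. Put

$$\nu_0=\frac\vartheta2,\qquad \nu'=\frac\nu\vartheta,\qquad J=\Big\lfloor\frac{\vartheta\Delta}{C_3\epsilon^2}\Big\rfloor,\qquad f_i(x)=\frac{\epsilon^2}\vartheta F_i\Big(\frac{\vartheta x}\epsilon\Big).$$

With $x_0=0$, these components satisfy Assumptions 1 and 2.

After rescaling, the run on $(f_i)$ is the run on $(F_i)$ with floor $1/\lambda$. We analyze the latter, so $f$ now means $F$. It suffices to bound from below the first time $K^*$ at which $z_k>8J$.

Between restarts, (6) holds with $\zeta_k$ equal to $\nu'$ times the batch mean of the $\varsigma_i$. These variables are independent and symmetric, and $e_{k+1}=e_k+\zeta_{k+1}s_k$. Finally, set

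$$\tau=4\nu'\sqrt{\frac{\log n}b},\qquad \mu=10^5\tau,\qquad N=\Big\lfloor\frac1{8M^3\eta\mu}\Big\rfloor.$$

Take $C$ large in the hypothesis $C\log n\le b\le\sqrt n$. Then $n\ge400$, $\mu\le\lambda/M^2$, and $1\le N\le q$.

### D.2 Most Cells Are Entered Cleanly

Let $k_j$ be the first index $k$ such that

$$\|e_k\|\le\tfrac12,\qquad z_{k+1}\ge8j,\qquad \max_{i\le k}z_i<8j+\tfrac12.$$

This is a stopping time, because $x_{k+1}$ depends only on $\xi_1,\dots,\xi_k$. Call cell $j$ *missed* if the run reaches $z\ge8j+\frac12$ but $k_j=\infty$.

For a missed cell, the interval $[8j,8j+\frac12]$ is covered by steps with $\|e_k\|>1/2$. Apply Lemmas 1 and 2 to $(F_i)$, for which $\sigma=O(\lambda)$. Each such step has length at most $\eta\sigma(M+\|e_k\|)=O(\eta\lambda\|e_k\|^2)$. The expected number of missed cells is therefore at most

$$O(\eta\lambda)\sum_k\mathbb E\|e_k\|^2=O(\lambda^2J)\le0.01J.$$

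Call a cell with $k_j<\infty$ *clean* if both of the following hold:

- among the $10m2^m$ indices after $k_j$, some $m$ consecutive ones have $\zeta_k\ge0$;
- $|\zeta_k|\le\tau$ for $k_j<k\le k_j+N$.

The first condition fails with conditional probability at most $e^{-10}$. By Hoeffding's inequality, the second fails with conditional probability at most $2N/n^2\le2/n$. Together these are at most $0.01$.

By Markov's inequality, with probability at least $0.96$, either $K^*=\infty$ or at least $J/2$ cells are clean.

### D.3 A Clean Cell Is Slow

Let $k_j'$ be the first time at which $z_k\ge8j+5$.

**Lemma 6.** If cell $j$ is clean, then $(k_j,k_j']$ contains a restart or has length greater than $N$.

*Proof.* Suppose neither holds. Measure $z$ relative to $8j$.

*Initial state.* Up to time $k_j$, the $\omega_j$ blocks of all iterates, estimates and curvature pairs vanish. Indeed, $B=0$ at all those iterates, and the algorithm forms only linear combinations of gradients.

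As long as the path from $x_{k_j}$ has length at most 10, the error $e_k$ has changed by at most $10\tau$. So $\|e_k\|\le1$, and its $\omega_j$ block has norm at most $10\tau$. It follows that

$$10\le\|v_k\|\le30,\qquad \|g_k+\mathbf z\|\le0.11,\qquad\|s_k\|=O(\lambda),\tag{16}$$

where $\mathbf z$ is the unit vector of the $z$-axis. We verify the length bound, and the bound $\|\omega_j\|\le1/2$, by induction along with the steps below.

*Alignment.* We have $-O(\lambda)\le z_{k_j}<1/2$. So the next $10m2^m+O(\log(1/\lambda))$ steps stay in $|z|\le1$, where $\nabla^2F=\mathbf z\mathbf z^\top$. If $\zeta_k\ge0$, the batch Hessian there is positive semidefinite with norm at most 2. This forces $t_k=\lambda$.

Cleanness gives $m$ such indices in a row, so Lemma 3 yields $u_k^\top g_k\ge0.6$ at the next index. While $-1\le z\le3$, this inequality and (16) imply

$$c_k\ge0.49^2-0.01-\tau\ge0.2.$$

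Hence $t_k=\lambda$ again, and Lemma 3 continues to apply. Before $z$ reaches 1, we therefore have

$$s_k/\|s_k\|=-g_k+O(\lambda),\tag{17}$$

and this persists up to $z=3$.

Whenever (17) holds, a step increases $z$ by at least $0.98\|s_k\|$ and moves $\omega_j$ by at most $0.01\|s_k\|$. So, as long as (17) persists before time $k_j'$, the path length stays below 10 and $\|\omega_j\|\le0.1$.

*Locking.* For $2\le z\le6$, the Hessian is block diagonal. Its only nonzero blocks are $\varphi(z)$ and $\varepsilon_0\nabla^2\psi(\omega_j)$. The $\omega_j$ block of $v_k$ is within $10\tau$ of $\varepsilon_0\nabla\psi(\omega_j)$. By (15),

$$\big|p_k-\varphi(z_k)(\mathbf z^\top g_k)^2\big|\le\tau.$$

The $\omega_j$ block of $r_k$ equals

$$\frac{\varepsilon_0^2\nabla^2\psi\,\nabla\psi-p_k\varepsilon_0\nabla\psi}{\|v_k\|}+O(\tau).$$

The two vectors in the numerator are orthogonal. Hence $\|r_k\|\ge\varepsilon_0^2/200\ge1/M$. Also $p_k\ge\mu/2$ on $[2,6]$, and $p_k\le2\mu$ on $[4,6]$.

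For $2\le z\le3$ we have $\ell_k=\lambda\|r_k\|^2\ge\mu$, so (8) holds. Crossing this interval takes $\Omega(1/\lambda)$ steps. By Lemma 5, the iteration becomes locked there.

At each later locked index, (7) gives $\ell_k\ge\mu/16\ge2000\tau$, so (8) still holds. By Lemma 4, the iteration stays locked and satisfies (17) until time $k_j'$. This closes the induction.

*Delay.* For $4\le z_k<5$, Lemma 4(a) and (7) give

$$\|s_k\|\le\eta\,p_k\|v_k\|/\|r_k\|^2\le2M^3\eta\mu.$$

The first iterate in this range has $z\le4+O(\lambda)$. Reaching $z=5$ therefore takes more than $N$ steps, a contradiction. ∎

### D.4 Counting

Suppose that $K^*<\infty$ and that at least $J/2$ cells are clean. Their intervals $(k_j,k_j']$ are disjoint and lie in $(0,K^*]$. At most $K^*/q$ of them contain a restart, and at most $K^*/N$ are longer than $N$.

By Lemma 6 and $N\le q$, we get $K^*\ge JN/4$. Each iteration costs at least $b$ calls, and

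$$\frac{bJN}4\ge\frac1C\cdot\frac\Delta{\epsilon^2}\cdot\frac{b\sqrt q}{\sqrt{\log n}}\ge\frac1C\sqrt{\frac{nb}{\log n}}\ \frac\Delta{\epsilon^2}.$$

In the original scale, every iterate before $K^*$ has gradient norm greater than $10\epsilon$. This proves Theorem 4. ∎
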